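# How Many Agents Can Be Wrong at Once? A Tower Law for Totally Asynchronous Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how tracking error can be distributed among agents that follow a time-varying minimizer by totally asynchronous gradient descent. Existing guarantees control the worst agent, and we ask about the $m$-th worst. Suppose that the objectives are block diagonally dominant, a gradient step contracts by $q\in[1/2,1)$, the minimizer moves by at most $\sigma$ in the Euclidean norm, and agents complete at least $c$ communication cycles per objective. We prove that, up to absolute constants, the worst case of the $m$-th largest error is
$$\frac{\sigma}{1-q^c}\,q^{\max\{c,\ \log^* m\}},$$
where $\log^*$ is the iterated logarithm. Under synchrony the same quantity decays like $m^{-1/2}$. Thus the number of agents above a given error level is bounded independently of the network size $N$, but only by a tower of exponentials. The lower bound needs delays of just two ticks. We deduce the exact order of the worst Euclidean tracking error and show that a fixed Euclidean accuracy costs $\frac12\log_{1/q}N+O(1)$ cycles per objective.

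## I. Introduction

Networks of agents are often asked to follow the solution of an optimization problem that changes while they solve it. When their computations and messages have unpredictable timing, a natural method is block gradient descent, in which each agent updates its own variables using whatever information it has. Behrendt and Hale [1] showed that this method tracks the minimizers of block diagonally dominant objectives without any delay bound. Their error bound has the same form as the synchronous one, which suggests that asynchrony is free once cycles are counted [1, Remark 1].

That result involves two different norms. The motion of the minimizer is limited in the Euclidean norm, so only a few blocks can move far at one time. The error is measured in the block-maximum norm, which cannot distinguish one inaccurate agent from a million. This leaves open a basic question: *how many agents can have a large error at the same time?*

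In a synchronous network the $m$-th largest error is $O(m^{-1/2})$. We show that under asynchrony it still tends to zero, uniformly over all network sizes, but only at the rate $q^{\log^* m}$.

**Summary of Contributions:**

- We bound the number of agents above any error level by a tower function that is independent of the network size, the block dimensions, and the delays (Theorem 1).
- We construct problems that attain the resulting error bound up to an absolute constant (Theorem 2). A smaller stepsize does not remove the effect (Proposition 1).
- We show that the tower requires both dense coupling and non-quadratic objectives (Proposition 2).
- We find the order of the worst Euclidean tracking error and the number of cycles needed to control it (Corollaries 1 and 2).

**Related Work.** Convergence under unbounded delays goes back to [2], [3]. Rates for static problems, including recent ones, are obtained from contraction in a maximum norm [4]–[6]. The closest result to ours is the block-maximum tracking bound of [1], which corresponds to $m=1$ below. A Euclidean tracking bound appears in [7, Theorem 3]. It assumes bounded delays and a contraction factor below $1/\sqrt{N_d+1}$, where $N_d$ counts the outdated variables at an agent. The suboptimality bounds in [8], [9] assume bounded delays and restrict the stepsize in terms of $N$ and the delay bound. We need none of these restrictions. We know of no earlier bound on the $m$-th largest error in this setting, and no earlier lower bound on how its Euclidean error grows with $N$.

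Several ingredients have precedents. In [10] it is observed that, when the values read depend on the coordinate being updated, the analysis calls for entrywise Lipschitz constants, which can exceed the usual ones for non-quadratic functions. Our construction exploits a gap of this kind. Thresholded inner products with a large code were used to build hard convex functions in [11]. Lemma 4 consists of the classical Gilbert–Varshamov and Johnson arguments [12]. The appearance of $\log^*$ through one exponentiation per round of information is familiar from distributed graph coloring [13].

Section II states the assumptions, and Section III describes the algorithm and poses our question. Section IV answers it, and Section V derives cycle requirements. Section VI gives an explicit example, and Section VII concludes.

## II. Problem Formulation

We use the setting of [1], with agents indexed by $[N]=\{1,\dots,N\}$.

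**Problem 1.** For each $t\in\{0,\dots,T\}$, minimize $f(u,t)$ over $u\in U$.

**Assumption 1.** Each $f(\cdot,t)$ is twice continuously differentiable, and $U=U_1\times\dots\times U_N$, where each $U_i\subseteq\mathbb R^{n_i}$ is non-empty, compact, and convex.

We write $u=(u_1,\dots,u_N)$ and $\|u\|_{2,\infty}=\max_i\|u_i\|_2$. The Hessian $H(u,t)$ has blocks $H_{ij}(u,t)$, and $\gamma_t>0$ is the stepsize for objective $t$. Throughout, $q\in[1/2,1)$.

**Assumption 2.** For each $t$ there is $\beta_t>0$ such that, for all $u\in U$ and $i\in[N]$,
$$\lambda_{\min}\big(H_{ii}(u,t)\big)\ge\sum_{j\ne i}\|H_{ij}(u,t)\|_2+\beta_t,\qquad \gamma_t\|H_{ii}(u,t)\|_2\le1,\qquad \gamma_t\beta_t\ge1-q .$$

The first condition is the block diagonal dominance of [1]. The second implies the stepsize bound of [1, Proposition 1]. The third says that $q$ bounds every contraction factor. We take $q\ge1/2$ so that our constants are absolute.

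Define $G^t(u)=\Pi_U[u-\gamma_t\nabla f(u,t)]$, with blocks $G_i^t$.

**Lemma 1.** *Under Assumptions 1–2, $G^t$ is $q$-Lipschitz on $U$ in both $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_2$. Its fixed point is the unique minimizer $\hat u^t$ of $f(\cdot,t)$ on $U$.*

*Proof:* Let $J=I-\gamma_tH(u,t)$. Then $\|J_{ii}\|_2=1-\gamma_t\lambda_{\min}(H_{ii})$, so $\sum_j\|J_{ij}\|_2\le q$ for every $i$. Hence the operator norm of $J$ for $\|\cdot\|_{2,\infty}$ is at most $q$, and so is its spectral radius. Since $J$ is symmetric, $\|J\|_2\le q$, which also gives strong convexity. The Lipschitz bounds follow by integrating along segments, because $\Pi_U$ is nonexpansive in each block. The fixed point equation is the first-order optimality condition. ∎

**Assumption 3.** All agents start from a common point $\hat u^{-1}\in U$, and $\|\hat u^t-\hat u^{t-1}\|_2\le\sigma$ for all $t\ge0$.

## III. Asynchronous Update Law

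### A. Algorithm and Communication Cycles

Agents act at ticks $k=0,1,\dots$, and objective $t$ is in force for $\eta_{t-1}\le k<\eta_t$, where $\eta_{-1}=0$. Agent $i$ holds a local copy $u^i(k)$ and owns the block $x_i(k)=u_i^i(k)$. It computes at the ticks in a set $K^i$. The update law is
$$u_j^i(k)=x_j\big(\tau_j^i(k)\big),\qquad x_i(k+1)=\begin{cases}G_i^t\big(u^i(k)\big)&k\in K^i\\ x_i(k)&k\notin K^i,\end{cases}\tag{1}$$
where $0\le\tau_j^i(k)\le k$ and $\tau_i^i(k)=k$. The delay $k-\tau_j^i(k)$ need not be bounded.

**Definition 1** (cf. [1], [5]). An interval of ticks $[a,b)$ *contains a cycle* if every agent $j$ computes at some $k_j\in[a,b)$ such that $\tau_j^i(b)\ge k_j+1$ for all $i$. Cycles are counted in disjoint intervals.

**Assumption 4.** Messages arrive in order, meaning that each $\tau_j^i$ is nondecreasing. Each interval $[\eta_{t-1},\eta_t)$ contains at least $c\ge1$ cycles.

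Let $\underline\tau_j(k)=\min_i\tau_j^i(k)$, and define
$$D=\frac{\sigma}{1-q^c},\qquad W_j^t=\{x_j(k):\underline\tau_j(\eta_{t-1})\le k\le\eta_t\},\qquad W^t=\prod_jW_j^t .$$
The set $W_j^t$ contains every value of block $j$ that is in circulation during objective $t$. In particular, $u^i(k)\in W^t$ for $\eta_{t-1}\le k\le\eta_t$. The peak error and the final error of agent $j$ are
$$R_j^t=\max_{w\in W_j^t}\|w-\hat u_j^t\|_2,\qquad e_j(t)=\max_i\|u_j^i(\eta_t)-\hat u_j^t\|_2\le R_j^t .$$

The inequalities in the next lemma are essentially the tracking bound of [1].

**Lemma 2.** *Under Assumptions 1–4, $R_j^t\le D$ and $e_j(t)\le q^cD$. With $W^{-1}=\{\hat u^{-1}\}$ and $G^{-1}\equiv\hat u^{-1}$, we also have*
$$W_j^t\subseteq G_j^t(W^t)\cup G_j^{t-1}(W^{t-1}).\tag{2}$$

*Proof:* During objective $t$, let $d(k)$ be the maximum of $\|x_j(k')-\hat u_j^t\|_2$ over all $j$ and all $\underline\tau_j(k)\le k'\le k$. A value computed at tick $k$ has error at most $q\,d(k)$, so $d$ is nonincreasing. If $[a,b)$ contains a cycle, then every value entering $d(b)$ was computed in $[a,b)$, and $d(b)\le q\,d(a)$. A change of objective adds at most $\sigma$ to $d$. Since $d(0)\le\sigma$ and $q^cD+\sigma=D$, both inequalities follow by induction on $t$.

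For $t\ge1$, objective $t-1$ contains a cycle, so each element of $W_j^t$ was computed under objective $t-1$ or objective $t$. For $t=0$, each element is an initial value or was computed under objective $0$. This proves (2). ∎

### B. The Error Profile

Let $e_{(m)}(t)$ be the $m$-th largest of $e_1(t),\dots,e_N(t)$.

**Problem 2.** Given $N,q,c,\sigma$, determine $\mathcal E_m=\sup e_{(m)}(t)$. The supremum is over all block dimensions, horizons, problems, and executions that satisfy Assumptions 1–4, and over all $t$.

An execution is *synchronous* if every agent computes at every tick and all delays are zero. In that case Lemma 1 gives
$$\|u^i(\eta_t)-\hat u^t\|_2\le q^cD,\qquad e_{(m)}(t)\le q^cD/\sqrt m .\tag{3}$$

To state the general answer, define
$$\operatorname{tow}(0)=1,\qquad\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)},\qquad\log^*m=\min\{h\ge0:\operatorname{tow}(h)\ge m\}.$$

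## IV. Tracking Results

### A. Upper Bound

Agents may compute arbitrarily many values during one objective. We approximate all of them by a finite list whose length depends only on the accuracy.

**Definition 2.** Let $M\ge0$ be an integer. An *$(M,r)$-cover* is a family of finite sets
$$V_j^t\subseteq C_j^t:=\{y\in U_j:\|y-\hat u_j^t\|_2\le D\}$$
such that, for every $t\ge0$:

1. $\hat u_j^t\in V_j^t$ for all $j$, and $\sum_j(|V_j^t|-1)\le M$.
2. Every point of $W_j^t$ is within distance $r$ of $V_j^t$.

Given such a cover, all but at most $M$ agents have $V_j^t=\{\hat u_j^t\}$, and hence $R_j^t\le r$.

**Lemma 3.** *If an $(M,r)$-cover exists, then for each integer $\ell\ge1$ there is a $\big(2^{2M+4\ell+1},\ qr+2\cdot4^{-\ell}D\big)$-cover.*

*Proof:* Put $\varepsilon=4^{-\ell}D$ and $V^t=\prod_jV_j^t$. Since $|V_j^t|\le2^{|V_j^t|-1}$, we have $|V^t|\le2^M$. Set $P_j^{-1}=\emptyset$ and, for $t\ge0$,
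$$P_j^t=\{G_j^t(y):y\in V^t,\ \|G_j^t(y)-\hat u_j^t\|_2>\varepsilon\}.$$
Each $y\in V^t$ differs from $\hat u^t$ in at most $M$ blocks. The Euclidean part of Lemma 1 gives $\|G^t(y)-\hat u^t\|_2^2\le MD^2$. Thus $y$ contributes to at most $16^\ell M$ of the sets $P_j^t$, and
$$\sum_j|P_j^t|\le16^\ell M2^M .$$

For each $w\in W^t$ there is $y\in V^t$ with $\|w-y\|_{2,\infty}\le r$. By the block-maximum part of Lemma 1, $G_j^t(w)$ is within $qr+\varepsilon$ of $P_j^t\cup\{\hat u_j^t\}$. This conclusion also holds for $t=-1$.

Now form the set $\{\hat u_j^t\}\cup P_j^t\cup P_j^{t-1}$, and add $\hat u_j^{t-1}$ to it if $\|\hat u_j^{t-1}-\hat u_j^t\|_2>\varepsilon$. By Assumption 3, that addition is made for at most $\sigma^2/\varepsilon^2\le16^\ell$ agents. By (2), each point of $W_j^t$ is within $qr+2\varepsilon$ of the resulting set. Projecting the set onto the closed convex set $C_j^t\supseteq W_j^t$ preserves this property. The total number of points other than the $\hat u_j^t$ is at most
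$$16^\ell(2M2^M+1)\le2^{2M+4\ell+1}.\qquad∎$$

**Theorem 1 (Tower Bound).** *Let Assumptions 1–4 hold. For every $t$ and every integer $\ell\ge0$, fewer than $\operatorname{tow}(\ell+3)$ agents have $R_j^t>3Dq^\ell$. Consequently, for all $m\le N$,*
$$\mathcal E_m\le48\,D\,q^{\max\{c,\log^*m\}}.$$

*Proof:* By Lemma 2, the singletons $\{\hat u_j^t\}$ form a $(0,D)$-cover. Lemma 3 then gives $(M_\ell,r_\ell)$-covers with $M_0=0$, $r_0=D$, and
$$M_\ell=2^{2M_{\ell-1}+4\ell+1},\qquad r_\ell=qr_{\ell-1}+2\cdot4^{-\ell}D .$$
Since $4q\ge2$, we have $r_\ell/q^\ell\le D+2D\sum_{s\ge1}2^{-s}=3D$.

Let $Z_\ell=2M_\ell+4\ell+7$. Then $M_\ell=2^{Z_{\ell-1}-2}$ and $Z_{\ell-1}\ge7$, so
$$Z_\ell\le2^{Z_{\ell-1}-1}+Z_{\ell-1}+4\le2^{Z_{\ell-1}} .$$
As $Z_0=7\le\operatorname{tow}(3)$, it follows that $M_\ell<\operatorname{tow}(\ell+3)$. This is the first claim.

Let $h=\log^*m$. If $h\ge4$, then $m>\operatorname{tow}(h-1)$, and the choice $\ell=h-4$ gives $e_{(m)}(t)\le3Dq^{h-4}\le48Dq^h$. If $h\le3$, then $e_{(m)}(t)\le D\le8Dq^h$. In both cases Lemma 2 also gives $e_{(m)}(t)\le Dq^c$. ∎

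### B. Lower Bound

Each application of Lemma 3 costs an exponentiation, because it accounts for every combination of outdated values. We next show that this cost is real, beginning with a single objective. Write $\mathbf 1_S$ for the indicator vector of a set $S\subseteq[N]$.

**Proposition 1 (Time-Invariant Spreading).** *Let $m>2^{57}$, $N\ge3m-2$, and $U=[-1,1]^N$ with scalar blocks. There is a smooth $f$, minimized at $0$, that satisfies Assumption 2 with $\beta=1-q$ and $\gamma=1$. There is also a set $S$ of $2^{57}$ agents such that the following hold for every $c\ge1$ when all agents start at $\frac14\mathbf 1_S$.*

1. *With stepsize $1$, some execution with at least $c$ cycles ends with $m$ coordinates at least $\frac1{64}q^{\max\{c,\log^*m\}}$. In it, every agent computes at every tick and no delay exceeds $2$.*
2. *With any stepsize $\gamma\in(0,1]$, some execution with at least $c$ cycles ends with $m$ coordinates at least $\frac1{32}(1-\gamma\beta)^cq^{\log^*m}$.*

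*In both executions, messages arrive in order and all local copies agree at the end.*

*Proof:* See the Appendix. ∎

For comparison, $c$ synchronous steps of size $\gamma$ leave a Euclidean error of at most $(1-\gamma\beta)^c\|\frac14\mathbf 1_S\|_2$, which does not depend on $m$.

The mechanism is as follows. At any one point, symmetry of the Hessian limits the total influence of an agent on all the others. However, different agents evaluate the gradient at different points. If $\nu$ agents change sign, then mixing their old and new values produces $2^\nu$ possible local copies. We assign well-separated mixtures to exponentially many followers, and switch on each follower's coupling only when the state correlates with its own mixture. Few couplings are on at any one point, so the objective is diagonally dominant. Yet every follower finds its own coupling on. The followers then change sign in turn, and the process repeats.

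**Theorem 2 (Exact Order of the Error Profile).** *For all $q\in[1/2,1)$, $c\ge1$, $\sigma>0$, and $1\le m\le\lceil N/3\rceil$,*
$$2^{-34}\,\frac{\sigma\,q^{\max\{c,\log^*m\}}}{1-q^c}\ \le\ \mathcal E_m\ \le\ 48\,\frac{\sigma\,q^{\max\{c,\log^*m\}}}{1-q^c}.$$
*The lower bound holds even with scalar blocks, every agent computing at every tick, and delays of at most $2$.*

*Proof:* The upper bound is Theorem 1. Replacing $f(u,t)$ by $\alpha^2f(u/\alpha,t)$ and $U$ by $\alpha U$ scales all distances by $\alpha$ and preserves Assumption 2. It therefore suffices to prove the lower bound for one value of $\sigma$.

Let $U=[-1,1]^N$ and $\gamma_t=1$. If $m>2^{57}$, take $f$ and $S$ from Proposition 1. Otherwise take $f(u)=\frac{1-q}2\|u\|_2^2$ and any $S$ of size $m$. In the second case, $c$ synchronous ticks from $v=\frac14\mathbf 1_S$ leave $m$ coordinates equal to $q^c/4$. Thus in both cases the conclusion of Proposition 1(1) holds from $v$.

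We bring the agents to $v$ by letting them lag behind a moving minimizer. Set
$$T+1=\Big\lceil\frac1{1-q^c}\Big\rceil,\qquad\Sigma=\sum_{s=0}^Tq^{cs},\qquad\hat u^t=\frac{T-t}{\Sigma}\,v\quad(-1\le t\le T).$$
Since $q^{c(T+1)}\le1/e$, we have $\Sigma\ge\frac1{2(1-q^c)}$ and $T+1\le4\Sigma$. Hence every $\hat u^t$ lies in $U$. Assumption 3 holds with $\sigma=\|v\|_2/\Sigma$, and then $D\le2\|v\|_2<2^{28}$.

For $t<T$, use $f(u,t)=\frac{1-q}2\|u-\hat u^t\|_2^2$ for $c$ synchronous ticks. By induction,
$$x(\eta_{t-1})-\hat u^t=\frac v\Sigma\sum_{s=0}^tq^{cs}.$$
All agents therefore hold $v$ when objective $T$ begins. Take $f(\cdot,T)=f$, whose minimizer is $\hat u^T=0$, and run the execution described above. Then
$$e_{(m)}(T)\ge\tfrac1{64}q^{\max\{c,\log^*m\}}\ge2^{-34}Dq^{\max\{c,\log^*m\}}.\qquad∎$$

**Remark 1.** Take $c=1$ and $0<\epsilon\le2^{-35}$. By Theorems 1 and 2, the largest number of agents that can simultaneously have error at least $\epsilon D$, over all network sizes, is a tower of twos of height $\Theta\big(\ln(1/\epsilon)/(1-q)\big)$. Under synchrony that number is at most $\epsilon^{-2}$.

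### C. Sparse and Quadratic Problems

The objective in Proposition 1 is densely coupled and is not quadratic. If either feature is removed, the error profile decays like a power of $m$.

**Proposition 2.** *Let Assumptions 1–4 hold.*

1. *Suppose that, for each $t$, each block enters at most $\Delta$ of the maps $G_1^t,\dots,G_N^t$. Then at most $(2\Delta+16)^\ell$ agents have $R_j^t>3Dq^\ell$.*
2. *Suppose that every $f(\cdot,t)$ is quadratic, and let $p\ge2$ satisfy $2q^p<1$. Then*
$$e_{(m)}(t)\le\frac{\sigma\,m^{-1/p}}{(1-q^p)^{1/p}-q}.$$

*Proof:* (1) Consider the $\ell$-th cover in the proof of Theorem 1. Let $N_\ell$ be the maximum over $t$ of the number of agents with $|V_j^t|>1$. In Lemma 3, $P_i^t$ is empty unless $G_i^t$ depends on the block of such an agent. Hence $N_0=0$ and $N_\ell\le2\Delta N_{\ell-1}+16^\ell$, and the claim follows by induction.

(2) The matrix $Q^t$ with entries $\|(I-\gamma_tH(\cdot,t))_{ij}\|_2$ is constant and symmetric, with row sums at most $q$. Its $\ell_p$ operator norm is thus at most $q$. With $Q^{t-1}R^{t-1}$ read as $0$ when $t=0$, (2) gives
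$$R_j^t\le\max\big\{(Q^tR^t)_j,\ (Q^{t-1}R^{t-1})_j+\|\hat u_j^t-\hat u_j^{t-1}\|_2\big\}.$$
Summing $p$-th powers yields $(1-q^p)^{1/p}\|R^t\|_p\le q\|R^{t-1}\|_p+\sigma$. By induction, $\|R^t\|_p\le\sigma/\big((1-q^p)^{1/p}-q\big)$, which implies the claim. ∎

## V. Cycle Requirements

We now turn to the error of the whole decision vector. Let $\mathcal E_{\mathrm{Euc}}$ be the supremum of $\max_i\|u^i(\eta_t)-\hat u^t\|_2$ over the class in Problem 2.

**Corollary 1 (Euclidean Tracking Error).** *There is an absolute constant $C$ such that, for all $N$, $c$, $\sigma$, and $q\in[1/2,1)$,*
$$2^{-35}D\sqrt N\,q^{\max\{c,\log^*N\}}\le\mathcal E_{\mathrm{Euc}}\le C\,D\sqrt N\,q^{\max\{c,\log^*N\}}.$$

*Proof:* For the lower bound, use the execution of Theorem 2 with $m=\lceil N/3\rceil$, at the end of which all local copies agree.

For the upper bound, Lemma 2 gives $\sum_je_j(t)^2\le ND^2q^{2c}$. Let $h=\log^*N$. Every $m>\log_2N$ has $\log^*m\ge h-1$, so Theorem 1 also gives
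$$\sum_je_j(t)^2\le D^2\log_2N+48^2D^2Nq^{2h-2}.$$
Since $q\ge1/2$ and $4^{\log^*N}(\log_2N)/N$ is bounded, the right side is $O(D^2Nq^{2h})$. ∎

Comparison with (3) shows that, for fixed $q$, asynchrony multiplies the worst Euclidean error by $N^{1/2-o(1)}$ at equal cycle counts. The conclusion that asynchrony is free is therefore specific to the block-maximum norm.

**Corollary 2 (Communication Cycle Requirement).** *Let $\rho>0$. The condition*
$$c\ge\log_{1/q}\big(1+\sigma\sqrt N/\rho\big)$$
*is sufficient for $\mathcal E_{\mathrm{Euc}}\le\rho$. If $\rho<2^{-35}\sigma\sqrt Nq^{\log^*N}$, then the condition*
$$c\ge\log_{1/q}\big(1+2^{-35}\sigma\sqrt N/\rho\big)$$
*is necessary. For fixed $q,\sigma,\rho$, the least sufficient $c$ is thus $\frac12\log_{1/q}N+O(1)$ as $N\to\infty$.*

*Proof:* Sufficiency follows from $\mathcal E_{\mathrm{Euc}}\le\sqrt Nq^cD$. For necessity, Corollary 1 and $D\ge\sigma$ rule out $c\le\log^*N$. For larger $c$, Corollary 1 requires $2^{-35}\sigma\sqrt Nq^c/(1-q^c)\le\rho$, which rearranges to the stated condition. The hypothesis on $\rho$ holds for all large $N$. ∎

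By (3), a synchronous network of any size needs only $c\ge\log_{1/q}(1+\sigma/\rho)$.

## VI. Explicit Example

The constants above are not optimized, and the factor $q^{\log^*m}$ is an asymptotic feature. The underlying mechanism is already visible with about a million agents, in an example that can be checked by hand.

The Kerdock code of length $1024$ has $2^{20}$ words and minimum distance $496$ [12, Ch. 15]. Written as a set $\Omega$ of sign vectors, its distinct words have inner product at most $32$. By Lemma 4(2) in the Appendix, each $z\in[-1,1]^{1024}$ satisfies $\langle\omega,z\rangle\ge256$ for at most $32$ words $\omega$.

Let $\psi$ vanish on $(-\infty,1/4]$, and let $\psi''$ be the symmetric tent function of height $4$ supported on $[1/4,3/4]$. Then $0\le\psi'\le1$, and $\psi(a)=a-1/2$ for $a\ge3/4$. Assign one agent to each coordinate of $(z,y)\in[-1,1]^{1024}\times[0,1]^\Omega$. Take $q=0.95$, $\gamma=1$, and $f=\frac12\|(z,y)\|_2^2-qg$, where
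$$g(z,y)=-\frac{27}{32}\sum_{j=1}^{512}z_jz_{j+512}+\sum_{\omega\in\Omega}y_\omega\,\psi\Big(\frac{\langle\omega,z\rangle}{1024}\Big).$$
The diagonal of $\nabla^2g$ is nonnegative. The absolute row sum is at most $1$ for $y_\omega$, and at most $\frac{27}{32}+\frac{32(1+4)}{1024}=1$ for $z_j$. Assumption 2 therefore holds, and the minimizer is $0$.

Start from $z=\mathbf 1$ and $y=0$, where the Euclidean error is $32$. After one tick, every $z_j$ equals $-27q/32<-0.8$. At the second tick, let agent $\omega$ use the old value of $z_j$ when $\omega_j=1$ and the new value otherwise. It then computes $y_\omega\ge0.95\,\psi(0.8)=0.285$.

The Euclidean error is now above $291$, whereas two synchronous ticks leave an error below $29$. No delay in this execution exceeds one tick.

## VII. Conclusions

We determined the order of the $m$-th largest tracking error of totally asynchronous gradient descent, uniformly in the number of agents, the number of cycles, and the contraction factor $q\ge1/2$. A disturbance of bounded Euclidean size can seriously affect only boundedly many agents, but the bound is a tower function, and it is attained. Our lower bound matches the delays to the objective. Determining the error profile when delays are random and independent of the objective is a natural next step.

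## Appendix: Proof of Proposition 1

### A. Codes and Gates

For $\delta\in(0,1)$, call $\Omega\subseteq\{\pm1\}^\nu$ a *$\delta$-code* if $\langle\omega,\omega'\rangle\le\delta^2\nu/2$ for all distinct $\omega,\omega'\in\Omega$.

**Lemma 4.**

1. *There is a $\delta$-code with at least $\exp(\delta^4\nu/8)$ words.*
2. *For any $\delta$-code and any $z\in[-1,1]^\nu$, at most $2/\delta^2$ words satisfy $\langle\omega,z\rangle\ge\delta\nu$.*

*Proof:* (1) Take a maximal $\delta$-code. Every sign vector has inner product greater than $\delta^2\nu/2$ with one of its words. By Hoeffding's inequality, a sum of $\nu$ independent uniform signs exceeds $s>0$ with probability at most $e^{-s^2/(2\nu)}$. Each word therefore accounts for at most a fraction $\exp(-\delta^4\nu/8)$ of all sign vectors.

(2) Suppose that $p$ words satisfy the inequality, and let $\xi$ be their sum. Then
$$(p\delta\nu)^2\le\|z\|_2^2\|\xi\|_2^2\le\nu\,(p\nu+p^2\delta^2\nu/2),$$
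so $p\le2/\delta^2$. ∎

**Lemma 5.** *For $\delta\in(0,1)$ there are smooth functions $\phi_\delta,\chi_\delta:\mathbb R^2\to\mathbb R$ that vanish at the origin, have gradients of $\ell_1$ norm at most $1$, and have second partial derivatives bounded by $2/\delta$, such that:*

1. *$\phi_\delta(a,b)=0$ for $a\le\delta$. If $s\ge0$, $a\ge s$, and $\pm b\ge s$, then $\pm\phi_\delta(a,b)\ge s-3\delta$.*
2. *$\chi_\delta(a,y)$ does not depend on $a$ for $a\le\delta$. It is nondecreasing in $y$, and $\chi_\delta(a,y)\ge\max\{y,a-3\delta\}$.*

*Proof:* The functions
$$\phi^0(a,b)=\max\{-(a-2\delta)_+,\ \min\{b,(a-2\delta)_+\}\},\qquad\chi^0(a,y)=\max\{y,\ -\delta,\ a-3\delta\}$$
are $1$-Lipschitz in the maximum norm. Let $\varrho$ be a smooth, even, unimodal probability density supported in $[-\delta,\delta]$ and bounded by $1/\delta$. Then $\int|\varrho'|\le2/\delta$. Define $\phi_\delta$ and $\chi_\delta$ by convolving $\phi^0$ and $\chi^0$ with $\varrho\otimes\varrho$.

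Convolution preserves the Lipschitz bound. Placing one derivative on each factor gives the second-derivative bound. Convolution also changes values by at most $\delta$, preserves order and monotonicity, and fixes affine functions. The remaining claims follow because $\phi^0=0$ and $\chi^0=\max\{y,-\delta\}$ for $a\le2\delta$, while $\chi^0(a,y)=y$ on $[-\delta,\delta]^2$. ∎

### B. The Objective

Set
$$\delta_\ell=2^{-9}4^{-\ell},\qquad\nu_\ell=16\,\delta_\ell^{-4}\operatorname{tow}(\ell+4).$$
Then $2\nu_0=2^{57}$, and
$$2\nu_{\ell+1}=2^{49+8\ell}\operatorname{tow}(\ell+5)\le\operatorname{tow}(\ell+5)^2\le\exp(\delta_\ell^4\nu_\ell/8).\tag{4}$$
Choose $L\ge0$ with $2\nu_L<m\le2\nu_{L+1}$. Since $m>\operatorname{tow}(L+4)$, we have $L+1\le\log^*m$.

Take disjoint layers of agents $\Lambda_0,\dots,\Lambda_{L+1}$. For $\ell\le L$, the layer $\Lambda_\ell$ consists of two halves $A_\ell$ and $B_\ell$, each of size $\nu_\ell$. The last layer has size $m$. This uses at most $4\nu_L+m\le3m-2$ agents. Let $S=\Lambda_0$. Match $A_0$ with $B_0$, and write $j'$ for the partner of $j\in\Lambda_0$.

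For each $\ell\le L$, Lemma 4 and (4) let us assign to the agents $i\in\Lambda_{\ell+1}$ distinct words $\omega^i$ of a $\delta_\ell$-code in $\{\pm1\}^{A_\ell}$. For these agents define
$$a_i(u)=\frac1{\nu_\ell}\sum_{j\in A_\ell}\omega_j^iu_j,\qquad b_\ell(u)=\frac1{\nu_\ell}\sum_{j\in B_\ell}u_j,$$
$$g_i(u)=\begin{cases}(1-2\delta_{\ell+1})\,u_i\,\phi_{\delta_\ell}\big(a_i(u),b_\ell(u)\big)&\ell<L\\[1mm] \displaystyle\int_0^{u_i}\chi_{\delta_L}\big(a_i(u),y\big)\,dy&\ell=L.\end{cases}$$
The objective is $f(u)=\frac12\|u\|_2^2-q\,g(u)$, where
$$g(u)=-(1-2\delta_0)\sum_{j\in A_0}u_ju_{j'}+\sum_{\ell=0}^L\Big(\frac{\delta_\ell}2\sum_{j\in\Lambda_\ell}u_j^2+\sum_{i\in\Lambda_{\ell+1}}g_i(u)\Big).$$

We claim that, for every agent $j$ and every $u\in U$,
$$\partial_jg(0)=0,\qquad\partial_j^2g(u)\ge0,\qquad\|\nabla\partial_jg(u)\|_1\le1.\tag{5}$$
For agents outside the layers, $\partial_jg\equiv0$. For $j\in\Lambda_{L+1}$ we have
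$$\partial_jg(u)=\chi_{\delta_L}(a_j(u),u_j)\ge\max\{u_j,\ a_j(u)-3\delta_L\},\tag{6}$$
and (5) follows from Lemma 5.

Now let $j\in\Lambda_\ell$ with $\ell\le L$. Then
$$\partial_jg=(1-2\delta_\ell)F_j+\delta_\ell u_j+E_j,\qquad E_j=\sum_{i\in\Lambda_{\ell+1}}\partial_jg_i,$$
where $F_j=-u_{j'}$ if $\ell=0$, and $F_j=\phi_{\delta_{\ell-1}}(a_j,b_{\ell-1})$ otherwise. The function $F_j$ vanishes at $0$ and does not depend on $u_j$. On $U$ it satisfies $|F_j|\le1$ and $\|\nabla F_j\|_1\le1$.

To bound $E_j$, fix $u\in U$. If $a_i(u)<\delta_\ell$, then $\partial_jg_i$ vanishes near $u$ by Lemma 5. In particular, $E_j(0)=0$. By Lemma 4, at most $2/\delta_\ell^2$ indices $i$ remain. For each of them, $\nu_\ell\,\partial_jg_i$ is a constant in $[-1,1]$ times one of
$$u_i\,\partial_1\phi_{\delta_\ell}(a_i,b_\ell),\qquad u_i\,\partial_2\phi_{\delta_\ell}(a_i,b_\ell),\qquad\int_0^{u_i}\partial_1\chi_{\delta_\ell}(a_i,y)\,dy .$$
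Each of these is bounded by $1$ on $U$. The linear forms $a_i$, $b_\ell$, and $u_i$ have coefficient vectors of $\ell_1$ norm $1$, so each of the three functions has a gradient of $\ell_1$ norm at most $1+4/\delta_\ell\le5/\delta_\ell$. Therefore
$$|E_j|\le\frac2{\delta_\ell^2\nu_\ell}\le\delta_\ell,\qquad\|\nabla E_j\|_1\le\frac{10}{\delta_\ell^3\nu_\ell}\le\delta_\ell .$$
It follows that $\|\nabla\partial_jg\|_1\le(1-2\delta_\ell)+\delta_\ell+\delta_\ell=1$ and $\partial_j^2g\ge\delta_\ell-\delta_\ell=0$. This proves (5). It also gives
$$|\partial_jg(u)-F_j(u)|\le4\delta_\ell\qquad\text{for all }u\in U.\tag{7}$$

By (5), the Hessian $H=I-q\nabla^2g$ satisfies $H_{jj}\le1$ and $H_{jj}-\sum_{i\ne j}|H_{ji}|\ge1-q$. Thus Assumption 2 holds with $\beta=1-q$ and $\gamma=1$, and the minimizer is $0$. Moreover $\|\nabla g\|_\infty\le1$ on $U$, so the projection is never active for $\gamma\le1$. An update of agent $i$ is therefore
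$$x_i\leftarrow(1-\gamma)x_i+\gamma q\,\partial_ig(u^i).\tag{8}$$

### C. The Execution for Part 1

Let $\gamma=1$, and let every agent compute at every tick. For $0\le\ell\le L$, $i\in\Lambda_{\ell+1}$, and $j\in\Lambda_\ell$, set

| | $\tau_j^i(2\ell+1)$ | $\tau_j^i(2\ell+2)$ |
|---|---|---|
| $j\in A_\ell$, $\omega_j^i=+1$ | $2\ell$ | $2\ell$ |
| $j\in A_\ell$, $\omega_j^i=-1$ | $2\ell+1$ | $2\ell+1$ |
| $j\in B_\ell$ | $2\ell$ | $2\ell+1$ |

In all other cases set $\tau_j^i(k)=k$. Each $\tau_j^i$ is nondecreasing, and no delay exceeds $2$.

At odd ticks no delay exceeds $1$. Hence each of the $L+1$ intervals $[1,3),[3,5),\dots,[2L+1,2L+3)$ contains a cycle. From tick $2L+3$ onward there are no delays, and each tick is a cycle. We stop at
$$\eta=2L+3+(c-L-1)_+ .$$
By then at least $c$ cycles are complete, and all local copies agree.

Define $s_\ell=q^\ell(1+2^{-\ell})/32$. Since $q\ge1/2$,
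$$q(s_\ell-4\delta_\ell)-s_{\ell+1}=q\Big(\frac{(q/2)^\ell}{64}-\frac{4^{-\ell}}{128}\Big)>0.\tag{9}$$
We prove by induction that, for $\ell\le L$ and $j\in\Lambda_\ell$,
$$x_j(2\ell)\ge s_\ell,\qquad x_j(2\ell+1)\le-s_\ell.\tag{10}$$
For $\ell=0$ we have $x_j(0)=1/4>s_0$, and (7) gives $x_j(1)\le q(-1/4+4\delta_0)<-s_0$.

Suppose that (10) holds for $\ell$, and let $i\in\Lambda_{\ell+1}$. By the table, $a_i(u^i(k))\ge s_\ell$ for both $k=2\ell+1$ and $k=2\ell+2$, while
$$b_\ell\big(u^i(2\ell+1)\big)\ge s_\ell,\qquad b_\ell\big(u^i(2\ell+2)\big)\le-s_\ell .$$
If $\ell<L$, then Lemma 5(1), (7), and the identity $3\delta_\ell+4\delta_{\ell+1}=4\delta_\ell$ give
$$x_i(2\ell+2)\ge q(s_\ell-4\delta_\ell),\qquad x_i(2\ell+3)\le-q(s_\ell-4\delta_\ell).$$
By (9), this completes the induction.

If $\ell=L$, then (6) and (9) give
$$x_i(2L+2)\ge q(s_L-3\delta_L)>s_{L+1}\ge q^{L+1}/32.\tag{11}$$
By (6), each later update of such an agent satisfies $x_i(k+1)\ge qx_i(k)$. Hence all $m$ agents of $\Lambda_{L+1}$ have
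$$x_i(\eta)\ge\frac{q^{1+\max\{c,L+1\}}}{32}\ge\frac{q^{\max\{c,\log^*m\}}}{64}.$$

### D. The Execution for Part 2

Fix $\gamma\in(0,1]$. Replace each tick $k=0,\dots,2L+1$ by a phase of $\kappa$ ticks, and let $x(k)$ now denote the state after $k$ phases. Throughout phase $k$, agent $i$ holds each other block $j$ fixed at $x_j(\tau_j^i(k))$, with $\tau_j^i$ as above, and repeatedly applies (8).

At the end of a phase, $x_i$ is within $2(1-\gamma)^\kappa$ of a convex combination of the values $q\,\partial_ig(u^i)$ used during that phase. The bounds on those values that led to (10) and (11) hold whatever agent $i$'s own coordinate is, because (6) and (7) hold on all of $U$. Each of these finitely many bounds has a positive margin. So for large $\kappa$, the same induction gives (10) and $x_i(2L+2)\ge q^{L+1}/32$ for all $i\in\Lambda_{L+1}$.

Finish with $c$ synchronous ticks, which contain $c$ cycles. By (6) and (8), each of them leaves at least a fraction $1-\gamma(1-q)=1-\gamma\beta$ of every coordinate in $\Lambda_{L+1}$. Since $L+1\le\log^*m$, part 2 follows. ∎
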